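\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Standing Assumption}
\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\pr}{\mathsf{p}}
\newcommand{\sh}{\mathsf{s}}
\DeclareMathOperator{\fr}{frac}

\begin{document}
\title{Contraction of Forced Time-Delay Systems on Compact Sets:\\ Complete Certificates and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
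\maketitle

\begin{abstract}
This paper determines when a nonlinear system with finitely many constant delays is incrementally exponentially stable on a compact convex set, uniformly over all additive forcings. We first show that the best rate is the supremum of the rates of a family of linear delay systems whose coefficients are averaged Jacobians. For commensurate delays, one explicit member of the family is exact. We then prove that every smaller rate is certified by a differential Lyapunov--Krasovskii functional built from finitely many integrals and one polynomial, whose decrease follows from an inequality in finitely many real variables. For polynomial data, this gives a hierarchy of linear matrix inequalities that is necessary and sufficient for contraction. Similar certificates are complete for bounded, possibly nonadditive, forcing when the set is invariant. Finally, we show that contraction under unrestricted forcing depends on the arithmetic of the delays. There is a scalar equation with two delays that contracts exactly when their ratio is a reduced fraction with an even numerator or denominator. For any two incommensurate delays, no algorithm decides contraction of scalar polynomial equations.
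\end{abstract}

\section{Introduction}
Contraction theory infers from the variational system that the trajectories of a nonlinear system forget their initial conditions~\cite{LS,FS}. It is most useful for systems driven by a signal that is not known in advance. One then wants an incremental stability estimate~\cite{An} whose constants do not depend on that signal.

For a delay-free system with arbitrary additive forcing, this problem has an exact solution. The forcing can drive the state along any path, so the variational system amounts to the linear differential inclusion over the convex hull of the Jacobians. Exponential stability of such an inclusion is always certified by a polyhedral norm~\cite{MP}.

Delays break this argument. A value of the state enters the Jacobians once for each delay, so the Jacobians at different times cannot be chosen independently. We ask what replaces the convex hull, whether finite certificates still exist, and whether contraction can be decided.

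\subsubsection*{Literature Review}
Sufficient conditions for incremental stability of time-delay systems are given in~\cite{WS,PPD,CPR,NT}. Watanabe and Kawano~\cite{WK}, whose work is our starting point, prove that incremental and differential Lyapunov--Krasovskii functionals can be constructed from each other. The functionals in that equivalence have no prescribed form. For computation, they let the Jacobians range freely over polytopes and use a functional that does not depend on the state. This gives sufficient linear matrix inequalities (LMIs).

For linear time-invariant systems, Legendre moments and Bessel's inequality give a hierarchy of LMIs~\cite{SG}, and Legendre approximation also gives necessary conditions~\cite{BGS}. For nonlinear delay systems, sums of squares give sufficient stability conditions~\cite{PPL}, and occupation measures give bounds on peak values~\cite{MKMS}. Without delays, convex duality makes bounds of this kind sharp~\cite{Vi,TGD}, including bounds on Lyapunov exponents~\cite{OG}. We use both the Legendre moments and this duality method.

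Rapidly oscillating signals that enter with several delays have been studied in optimal control. Rosenblueth and Vinter~\cite{RV} show that matching one-time marginals does not describe their limits in general, and they treat commensurate delays. Warga and Zhu~\cite{WZ} treat arbitrary shifts. Our approximation lemmas in Appendix~\ref{app:relax} are versions of these results. The connection between marginals of planar random fields and tilings appears in~\cite{WN}. Sensitivity to rational relations between delays is classical for difference and neutral equations~\cite{AH}, whereas exponential stability of a linear retarded equation survives small changes of the delays~\cite{HL}.

In summary, we know of no finitely checkable condition that is necessary and sufficient for contraction of nonlinear time-delay systems.

\subsubsection*{Contribution}
We provide such a condition for systems with finitely many constant delays on a compact convex set. The convex hull is replaced by probability distributions of finitely many delayed values of the state, which must agree wherever they describe the same instants. The main result turns stability of the resulting linear system into one polynomial certificate. We then show that, with two incommensurate delays, the number of delayed values required cannot be bounded by any algorithm.

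The results are as follows:
\begin{itemize}
\item under arbitrary additive forcing, we characterize the contraction rate exactly (Theorem~\ref{thm:relax});
\item we prove that differential Lyapunov--Krasovskii functionals of an explicit finite form certify every smaller rate (Theorem~\ref{thm:cert}), which yields a complete LMI hierarchy for polynomial data (Corollary~\ref{cor:lmi});
\item we obtain the same completeness for bounded forcing on an invariant set (Proposition~\ref{prop:bounded});
\item under arbitrary additive forcing, we show that contraction of a scalar retarded equation can be destroyed by arbitrarily small constant errors in the delays, and that it is undecidable for two incommensurate delays (Corollary~\ref{cor:two}).
\end{itemize}
The last item uses the fact that the estimate must hold for forcings of every amplitude.

\subsubsection*{Organization}
Section~\ref{sec:pre} introduces the systems and their variational systems. Section~\ref{sec:main} presents the exact relaxation and the certificates. Section~\ref{sec:delay} studies the dependence on the delays, and Section~\ref{sec:ex} gives an example. Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

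\subsubsection*{Notation}
The Euclidean norm and its induced norm are written $|\cdot|$. We set $x_t(\theta):=x(t+\theta)$ and write $\|\cdot\|_C$ for the supremum norm on $[-r,0]$. The fractional part of $s$ is $\fr(s)$, and $\pi_\#\mu$ is the image of a measure $\mu$ under a map $\pi$.

Let $Y$ be a compact metric space. Families $(\mu_t)_{t\in[0,T]}$ of probability measures on $Y$ are always measurable in $t$. We write $\mu^j\to\mu$ if $\int\varphi\,d\mu^j_t\to\int\varphi\,d\mu_t$ weak-$*$ in $L^\infty[0,T]$ for every continuous $\varphi$. Every sequence of families has a convergent subsequence, and families of Dirac measures are dense~\cite[Ch.~IV]{Wa}.

\section{Preliminaries}\label{sec:pre}
\subsection{Forced Systems and Contraction Rate}
Consider
\begin{equation}\label{eq:sys}
\dot x(t)=f\bigl(x(t-h_0),x(t-h_1),\dots,x(t-h_m)\bigr)+w(t),
\end{equation}
where $0=h_0<h_1<\dots<h_m=r$ and $m\ge1$. The forcing $w$ is any bounded measurable signal in $\R^n$.

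\begin{assumption}
The set $\Omega\subset[-1,1]^n$ is compact and convex and has nonempty interior. The map $f$ is of class $C^1$ near $\Omega^{m+1}$.
\end{assumption}

The inclusion in $[-1,1]^n$ is only a normalization. We do not require $\Omega$ to be invariant.

\begin{definition}\label{def:rate}
The \emph{contraction rate} $\lambda^*$ is the supremum of those $\lambda\in\R$ for which some $k\geq 1$ satisfies
\begin{equation}\label{eq:ies}
|x(t)-x'(t)|\le k e^{-\lambda t}\|x_0-x_0'\|_C,\qquad t\in[0,T],
\end{equation}
for all $T>0$, all forcings $w$, and all solutions $x,x':[-r,T]\to\Omega$ with that forcing and continuous initial data. The system is \emph{contracting} if $\lambda^*>0$.
\end{definition}

\subsection{Variational Systems}
Let $A_i$, $i=0,\dots,m$, be the Jacobian of $f$ with respect to its argument $x(t-h_i)$, and let $L:=\max_{\Omega^{m+1}}\sum_i|A_i|$. We consider linear systems
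\begin{equation}\label{eq:lin}
\dot z(t)=\sum_{i=0}^m\bar A_i(t)z(t-h_i),\qquad \sum_{i=0}^m|\bar A_i(t)|\le L,
\end{equation}
with continuous initial data. Their solutions satisfy $\|z_t\|_C\le e^{Lt}\|z_0\|_C$.

A Borel path $x:[-r,T]\to\Omega$ has the \emph{coefficient signal} $\bar A_i(t)=A_i(x(t-h_0),\dots,x(t-h_m))$, $t\in[0,T]$. For this signal, \eqref{eq:lin} is the variational system along $x$. Let $\cC_T$ be the weak-$*$ closure in $L^\infty$ of the set of coefficient signals.

\begin{lemma}\label{lem:var}
The following hold.
\begin{enumerate}
\item If $\bar A^j\to\bar A$ weak-$*$ and $z_0^j\to z_0$ uniformly, then the solutions of \eqref{eq:lin} converge uniformly on $[0,T]$.
\item If \eqref{eq:ies} holds with $(k,\lambda)$, then every solution of \eqref{eq:lin} with $\bar A\in\cC_T$ satisfies $|z(t)|\le ke^{-\lambda t}\|z_0\|_C$ on $[0,T]$.
\end{enumerate}
\end{lemma}
\begin{proof}
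The solutions in (i) are uniformly bounded and uniformly Lipschitz on $[0,T]$. Every uniform limit point solves the limiting integral equation, whose solution is unique.

For (ii), a smooth path $x$ in the interior of $\Omega$ solves \eqref{eq:sys} for a suitable $w$. For small $\varepsilon$, the solution with the same forcing and initial data $x_0+\varepsilon z_0$ stays in $\Omega$ on $[0,T]$. Dividing \eqref{eq:ies} by $\varepsilon$ and letting $\varepsilon\to0$ proves the bound along $x$. By mollification and convexity, every Borel path in $\Omega$ is an almost everywhere limit of such paths. Now apply (i).
\end{proof}

\section{Contraction Analysis}\label{sec:main}
\subsection{Exact Relaxation}
Let $G:=\Z h_1+\dots+\Z h_m$ and $G_+:=G\cap[0,\infty)$. A \emph{window} is a finite set $W$ with $\{h_0,\dots,h_m\}\subset W\subset G_+$. For a \emph{pattern} $X=(X_g)_{g\in W}\in\Omega^W$, write $A_i(X):=A_i(X_{h_0},\dots,X_{h_m})$. For $g\in W\setminus\{0\}$, define
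\[
W_g:=\{g'\in W:g+g'\in W\},\qquad
\pr_gX:=(X_{g'})_{g'\in W_g},\qquad
\sh_gX:=(X_{g+g'})_{g'\in W_g}.
\]
The patterns $X(t)=(x(t-g))_{g\in W}$ of a path satisfy $\sh_gX(t)=\pr_gX(t-g)$. We keep this identity only in distribution.

\begin{definition}
A \emph{$W$-relaxed path} on $[0,T]$ is a family $(\mu_t)$ of probability measures on $\Omega^W$ such that, for each $g\in W\setminus\{0\}$,
\begin{equation}\label{eq:cons}
(\sh_g)_\#\mu_t=(\pr_g)_\#\mu_{t-g}\qquad\text{for almost all }t\in[g,T].
\end{equation}
Its \emph{relaxed variational system} is \eqref{eq:lin} with $\bar A_i(t)=\int A_i\,d\mu_t$. The rate $\lambda_W$ is the supremum of those $\lambda$ for which $|z(t)|\le ke^{-\lambda t}\|z_0\|_C$ holds with one $k$ for all $T$, all $W$-relaxed paths, and all solutions.
\end{definition}

\begin{theorem}\label{thm:relax}
We have $\lambda^*=\sup_W\lambda_W$, where $W$ ranges over all windows. If $G=b\Z$ with $b>0$, then $\lambda^*=\lambda_W$ for $W=\{0,b,2b,\dots,r\}$.
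\end{theorem}
\begin{proof}
See Appendix~\ref{app:relax}.
\end{proof}

For a single delay, the exact window is $\{0,r\}$. Let $\rho_t$ be the distribution of $X_0$ under $\mu_t$. Then \eqref{eq:cons} says that $\mu_t$ is a transport plan between $\rho_t$ and $\rho_{t-r}$. Dropping this condition gives the convex hull of the Jacobians, on which the LMIs of~\cite{WK} are based.

\subsection{Differential Lyapunov--Krasovskii Functionals of Finite Form}
Fix a window $W$, a rate $\lambda$, a number $\kappa>\max\{\lambda,0\}$, and an order $N\ge1$. Let $\be(s)\in\R^{N+1}$ collect the Legendre polynomials of degree at most $N$, orthonormal on $[0,1]$. Define the matrix $D$ by $\be'=D\be$. For a bounded scalar signal $\alpha$ and $g>0$, the moment vector $q(t)=\int_0^1\be(s)\alpha(t-sg)\,ds$ satisfies
\begin{equation}\label{eq:mom}
|q(t)|\le\sup_{[t-g,t]}|\alpha|,\qquad g\dot q(t)=\be(0)\alpha(t)-\be(1)\alpha(t-g)+Dq(t),
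\end{equation}
by Bessel's inequality and integration by parts.

Let $\bar r:=\max W$. For $\phi\in C([-\bar r,0],\Omega)$ and $\delta\phi\in C([-r,0],\R^n)$, define
\[
q_{g,\psi}(\phi):=\int_0^1\be(s)\,\psi\bigl((\phi(-sg-g'))_{g'\in W_g}\bigr)\,ds,\qquad
\zeta_{i,\chi}(\delta\phi):=\int_0^1\be(s)\,\chi(\delta\phi(-sh_i))\,ds .
\]
Here $g\in W\setminus\{0\}$, and $\psi$ ranges over the monomials on $\Omega^{W_g}$ of degree at most $N$. Also $1\le i\le m$, and $\chi$ ranges over the monomials on $\R^n$ of degree one or two. Collect these vectors in $q(\phi)$ and $\zeta(\delta\phi)$, and put $\|\delta\phi\|_\kappa:=\max_{\theta\in[-r,0]}e^{\kappa\theta}|\delta\phi(\theta)|$. Each polynomial $P$ then defines a functional
\begin{equation}\label{eq:V}
V_D(\phi,\delta\phi):=\inf_{S>\|\delta\phi\|_\kappa}S\exp P\bigl(q(\phi),\,\delta\phi(0)/S,\,\zeta(\delta\phi/S)\bigr).
\end{equation}

Next, we state a condition on $P$ that involves no trajectories. Let $\xi=(q,y,\zeta)$ denote the argument of $P$. Introduce free variables $X$, $u=(u_1,\dots,u_m)$, and $\ell$, which stand for the current pattern, the quotients $z(t-h_i)/S$, and $\dot S/S$. Let $F(\xi,X,u,\ell)$ be the right-hand side of
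\begin{subequations}\label{eq:F}
\begin{align}
\dot q_{g,\psi}&=g^{-1}\bigl(\be(0)\psi(\pr_gX)-\be(1)\psi(\sh_gX)+Dq_{g,\psi}\bigr),\label{eq:Fq}\\
\dot y&=A_0(X)y+\sum_{i=1}^mA_i(X)u_i-\ell y,\label{eq:Fy}\\
\dot\zeta_{i,\chi}&=h_i^{-1}\bigl(\be(0)\chi(y)-\be(1)\chi(u_i)+D\zeta_{i,\chi}\bigr)-(\deg\chi)\,\ell\,\zeta_{i,\chi}.\label{eq:Fz}
\end{align}
\end{subequations}
Let $\cK$ be the compact set of points $(\xi,X,u,\ell)$ satisfying
\begin{equation}\label{eq:K}
\begin{gathered}
|q_{g,\psi}|\le1,\qquad |y|\le1,\qquad|\zeta_{i,\chi}|\le e^{2\kappa r},\qquad X\in\Omega^W,\qquad|u_i|\le e^{\kappa r},\\
-\kappa\le\ell\le Le^{\kappa r},\qquad(\ell+\kappa)(1-|y|^2)=0 .
\end{gathered}
\end{equation}

\begin{definition}\label{def:cert}
A \emph{certificate} of rate $\lambda$, window $W$, and order $N$ is a polynomial $P(\xi)$ such that
\begin{equation}\label{eq:cert}
\ell+\nabla P(\xi)\cdot F(\xi,X,u,\ell)<-\lambda\qquad\text{on }\cK .
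\end{equation}
\end{definition}

Condition \eqref{eq:cert} is affine in $P$. The main result states that it loses nothing.

\begin{theorem}\label{thm:cert}
Let $\kappa>\max\{\lambda,0\}$.
\begin{enumerate}
\item For each window $W$, we have $\lambda_W>\lambda$ if and only if a certificate of rate $\lambda$ and window $W$ exists for some order $N$.
\item We have $\lambda^*>\lambda$ if and only if a certificate of rate $\lambda$ exists for some $W$ and $N$. If $G=b\Z$, the window $\{0,b,\dots,r\}$ suffices.
\item For each certificate there are $k_1,k_2>0$ such that
\[
k_1\|\delta\phi\|_C\le V_D(\phi,\delta\phi)\le k_2\|\delta\phi\|_C,\qquad
V_D(x_t,z_t)\le e^{-\lambda(t-t_0)}V_D(x_{t_0},z_{t_0})
\]
for all continuous paths $x:[t_0-\bar r,t]\to\Omega$ and all solutions $z$ of the variational system along $x$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

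For $\lambda>0$, item (iii) makes $V_D$ a differential Lyapunov--Krasovskii functional in the sense of~\cite{WK}, with memory $\bar r$. For a single delay, it depends on the state only through finitely many integrals $\int_0^1\be(s)\psi(\phi(-sr))\,ds$.

\begin{corollary}\label{cor:lmi}
Let $f$ be a polynomial and let $\Omega$ be defined by finitely many non-strict polynomial inequalities. For each $\lambda$, there is an explicit countable family of finite LMIs such that $\lambda^*>\lambda$ if and only if one of them is feasible. In particular, the case $\lambda=0$ characterizes contraction.
\end{corollary}
\begin{proof}
Write $\cK=\{p_j\ge0\text{ for all }j\}$ with polynomials $p_j$, including a redundant ball constraint. By Putinar's theorem~\cite{Pu}, every polynomial that is positive on $\cK$ equals $\sigma_0+\sum_j\sigma_jp_j$ with sums of squares $\sigma_j$. Hence \eqref{eq:cert} is equivalent to
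\[
-\lambda-\ell-\nabla P\cdot F-\varepsilon=\sigma_0+\sum_j\sigma_jp_j
\]
for some $\varepsilon>0$ and some sums of squares $\sigma_j$. For fixed $W$, $N$, and degrees, this is an LMI in $\varepsilon$, the coefficients of $P$, and the Gram matrices of the $\sigma_j$.
\end{proof}

\subsection{Bounded Forcing}
The same method applies to
\begin{equation}\label{eq:sysb}
\dot x(t)=f\bigl(x(t-h_0),\dots,x(t-h_m),w(t)\bigr),\qquad w(t)\in\Theta,
\end{equation}
where $\Theta$ is a compact subset of a Euclidean space and $f$ is of class $C^1$ near $\Omega^{m+1}\times\Theta$. A one-point set $\Theta$ gives an unforced system. Define $\lambda^*$ by \eqref{eq:ies} for measurable forcings with values in $\Theta$.

Modify Definition~\ref{def:cert} as follows. Take $W=\{h_0,\dots,h_m\}$. Add $w\in\Theta$ to the free variables, so that $A_i$ depends on $(X,w)$ and $L$ is also maximized over $w$. Move $X_0$ into $\xi$, and append $\dot X_0=f(X,w)$ to \eqref{eq:F}.

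\begin{proposition}\label{prop:bounded}
Suppose that every solution of \eqref{eq:sysb} starting in $C([-r,0],\Omega)$ stays in $\Omega$. Then $\lambda^*>\lambda$ if and only if a modified certificate of rate $\lambda$ exists for some order $N$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:cert}.
\end{proof}

Thus the smallest window suffices in this setting, whatever the delays. The next section shows that the situation for \eqref{eq:sys} is different.

\section{Dependence on the Delays}\label{sec:delay}
We return to \eqref{eq:sys} and write $\lambda^*(h)$ for its rate. Say that $h'$ \emph{keeps the relations} of $h$ if $\sum_ij_ih_i=0$ with $j\in\Z^m$ implies $\sum_ij_ih_i'=0$.

\begin{proposition}\label{prop:persist}
If $\lambda^*(h)>\lambda$, then $\lambda^*(h')>\lambda$ for every $h'$ sufficiently close to $h$ that keeps the relations of $h$. In particular, contraction survives all small constant delay errors if $m=1$ or if the delays are rationally independent.
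\end{proposition}
\begin{proof}
Take a certificate for $h$ with window $W$. The assignment $h_i\mapsto h_i'$ extends to a homomorphism $\iota:G\to\R$. For $h'$ close to $h$, it is strictly increasing on $W+W$. Hence $\iota W$ is a window for $h'$ and $(\iota W)_{\iota g}=\iota W_g$. The coefficients in \eqref{eq:F} and the bounds in \eqref{eq:K} depend continuously on the delays. By compactness, \eqref{eq:cert} persists.
\end{proof}

The condition on the relations cannot be removed. Let $\Sigma\subset[-1,1]$ be a nonempty finite set of rational numbers and let $\cT\subset\Sigma^{m+1}$. A \emph{$\cT$-coloring} is a map $c:G\to\Sigma$ such that $(c(g+h_0),\dots,c(g+h_m))\in\cT$ for all $g\in G$.

\begin{theorem}\label{thm:color}
From $\cT$ one can compute a polynomial $f_\cT$ with rational coefficients that has the following property. For every choice of the delays, the scalar system \eqref{eq:sys} with $f=f_\cT$ is contracting on $\Omega=[-1,1]$ if and only if there is no $\cT$-coloring. All partial derivatives of $f_\cT$ vanish on $\cT$.
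\end{theorem}
\begin{proof}
See Appendix~\ref{app:color}.
\end{proof}

\begin{corollary}\label{cor:two}
Let $n=1$, $m=2$, and $\Omega=[-1,1]$.
\begin{enumerate}
\item There is a polynomial $f$ for which \eqref{eq:sys} is contracting if and only if $h_1/h_2=j_1/j_2$ for coprime integers with $j_1j_2$ even.
\item Fix delays with $h_1/h_2$ irrational. No algorithm decides whether \eqref{eq:sys} is contracting for a given polynomial $f$ with rational coefficients.
\item For the same delays, no algorithm computes from $f$ a window $W$ such that $\lambda^*>0$ implies $\lambda_W>0$. In particular, no fixed window is exact for all $f$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), take $\Sigma=\{-1,1\}$ and $\cT=\{(1,-1,-1),(-1,1,1)\}$. A coloring must change sign under both shifts. If the ratio is irrational, then $G\cong\Z^2$ and the checkerboard is a coloring. If $(h_1,h_2)=(j_1b,j_2b)$ with coprime $j_1,j_2$, then the relation $j_2h_1=j_1h_2$ forces both integers to be odd. In that case $c(jb)=(-1)^j$ is a coloring.

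For (ii), take a finite set of Wang tiles, that is, unit squares with colored edges, and label the tiles by $\Sigma$. Let $\cT$ consist of the triples formed by a tile, a matching right neighbor, and a matching upper neighbor. Since $h_1,h_2$ form a basis of $G$, the $\cT$-colorings are the tilings of the plane. Whether a given finite tile set admits a tiling is undecidable~\cite{Be}.

For (iii), suppose that such an algorithm exists, with elements of $W$ given by their integer coordinates. Apply it to $f_\cT$. Consider the probability measures $\mu$ on $\Sigma^W$ such that $(X_{h_0},X_{h_1},X_{h_2})\in\cT$ almost surely and $(\sh_g)_\#\mu=(\pr_g)_\#\mu$ for all $g\in W\setminus\{0\}$. Their existence is a rational linear feasibility problem, and so it is decidable.

If a coloring exists, a shift-invariant probability measure on the colorings supplies such a $\mu$. Conversely, such a $\mu$ is a constant $W$-relaxed path with $\bar A_i=0$. Then $\lambda_W\le0$, hence $\lambda^*\le0$ by the choice of $W$, and a coloring exists. We could therefore decide the tiling problem, which is a contradiction.
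\end{proof}

Item (ii) is consistent with Corollary~\ref{cor:lmi}. A search through the hierarchy succeeds for every contracting system, but no algorithm can tell when to abandon the search.

\section{Example}\label{sec:ex}
On $\Omega=[-1,1]^2$, consider
\[
\begin{aligned}
\dot x_1(t)&=-x_1(t)+w_1(t),\\
\dot x_2(t)&=-\Bigl(\tfrac32+x_1(t)x_1(t-1)+x_1(t)x_1(t-h_2)\Bigr)x_2(t)+w_2(t),
\end{aligned}
\]
with $h_2>1$. Let $s_0,s_1,s_2$ be the first components of $X_0,X_1,X_{h_2}$, and put $a:=-\frac32-s_0s_1-s_0s_2$. The relaxed variational system has the form
\[
\dot z_1=-z_1,\qquad \dot z_2=\bar a(t)z_2+O(e^{-t})\|z_0\|_C,\qquad\bar a(t)=\int a\,d\mu_t .
\]
Since $\max a=\frac12$, the convex hull of the Jacobians contains an unstable system. Every test based on that hull therefore fails.

First, let $h_2=2$ and $W=\{0,1,2\}$. Checking the vertices of the cube gives
\[
a+\tfrac12(s_0s_1-s_1s_2)=-\tfrac32-\tfrac12s_1(s_0+s_2)-s_0s_2\le-\tfrac12 .
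\]
By \eqref{eq:cons}, the mean of $s_1s_2$ at time $t$ equals the mean of $s_0s_1$ at time $t-1$. Thus $\int_\tau^t\bar a\le-\frac12(t-\tau)+C$ for a constant $C$, and $\lambda_W\ge\frac12$. In terms of functionals, this amounts to weighting $|z_2|$ by $\exp\bigl(\frac12\int_{t-1}^tx_1(s)x_1(s-1)\,ds\bigr)$. The periodic pattern $1,1,-1,-1$ with a uniformly random phase gives $\bar a\equiv-\frac12$. Hence $\lambda^*=\frac12$.

Next, let $h_2$ be irrational. The two checkerboards on $G$, with equal probabilities, give $\bar a\equiv\frac12$ for every window. Since $\bar a\le\frac12$ always holds, Theorem~\ref{thm:relax} gives $\lambda^*=-\frac12$. An arbitrarily small change of one delay thus moves the rate from $\frac12$ to $-\frac12$.

\section{Conclusion}\label{sec:con}
For systems with finitely many constant delays on a compact convex set, we have characterized contraction under arbitrary additive forcing by a linear relaxation and by finite certificates. The certificates form a complete LMI hierarchy for polynomial data, and they remain complete for bounded forcing on an invariant set. Under unrestricted forcing, rational relations between the delays affect contraction, and two incommensurate delays make it undecidable for scalar equations. We have not bounded the order $N$ or the degree of $P$, and the LMIs grow quickly with both. Such bounds for a single delay remain open, as does an exact robustness criterion at rationally dependent delays.

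\appendices
\section{Proof of Theorem~\ref{thm:relax}}\label{app:relax}
We first prove two approximation lemmas, in the spirit of~\cite{RV,WZ}. A \emph{random path} is a Borel map $x:[-r,T]\times[0,1]\to\Omega$, with Lebesgue measure on the second factor.

\begin{lemma}\label{lem:conv}
The expected coefficient signal of a random path belongs to $\cC_T$.
\end{lemma}
\begin{proof}
Take Borel paths $x^1,x^2$. By Dirichlet's approximation theorem, there is a sequence $\theta\to\infty$ along which the distance from each $\theta h_i$ to $\Z$ tends to zero. Let $E_\theta:=\{t:\fr(\theta t)<\frac12\}$. Define $x=x^1$ on $E_\theta$ and $x=x^2$ elsewhere.

Outside a subset of $[0,T]$ whose measure tends to zero, the points $t-h_0,\dots,t-h_m$ either all belong to $E_\theta$ or all lie outside it. Moreover, $1_{E_\theta}\to\frac12$ weak-$*$. The coefficient signal of $x$ therefore converges to the midpoint of those of $x^1$ and $x^2$. Being closed, $\cC_T$ is convex. By Fubini's theorem, no weak-$*$ continuous linear functional separates the expected signal from $\cC_T$. The Hahn--Banach theorem completes the proof.
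\end{proof}

On $\Omega^{G_+}$, let $\sh_gX:=(X_{g+g'})_{g'\in G_+}$.

\begin{lemma}\label{lem:glue}
Let $(\mu_t)_{t\in[0,T]}$ be probability measures on $\Omega^{G_+}$ such that $(\sh_g)_\#\mu_t=\mu_{t-g}$ for each $g\in G_+$ and almost all $t\in[g,T]$. Then the signal $\bar A_i(t)=\int A_i\,d\mu_t$ belongs to $\cC_T$.
\end{lemma}
\begin{proof}
Let $b=(b_1,\dots,b_d)$ be a basis of the free abelian group $G$, and let $\varepsilon>0$. The $b_l$ are rationally independent. By Kronecker's theorem, there are $\theta_1,\dots,\theta_d\ge1$ and an invertible matrix $M$, with entries of modulus at most $\varepsilon$, such that $\theta_jb_l\equiv M_{jl}\pmod 1$. Put $\eta(t):=(\fr(\theta_jt))_{j=1}^d$. For $t,t'\in[-r,T]$, write $t\sim t'$ if
\[
t'-t=v\cdot b\quad\text{and}\quad\eta(t')-\eta(t)=Mv\qquad\text{for some }v\in\Z^d .
\]
This is an equivalence relation. Only finitely many $v$ can occur, because $M$ is invertible and $\eta$ is bounded. Hence the classes are finite, and the largest element $\tau(t)$ of the class of $t$ is a Borel function of $t$.

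For $t\in[0,T]$, we have $t\sim t-h_i$ for all $i$ unless some $\theta_jt$ is within $O(\varepsilon)$ of an integer. Since $\theta_j\ge1$, this exceptional set has measure $O(\varepsilon)$.

Choose a Borel map $\Xi:[0,T]\times[0,1]\to\Omega^{G_+}$ such that $\Xi(t,\cdot)$ has distribution $\mu_t$. Define a random path by
\[
x(t,\omega):=\Xi(\tau(t),\omega)_{\tau(t)-t}
\]
if $\tau(t)\ge0$, and by a fixed point of $\Omega$ otherwise. For a nonexceptional $t\in[0,T]$, put $g=\tau(t)-t$. Then $x(t-h_i,\omega)=\Xi(t+g,\omega)_{g+h_i}$ for all $i$. For almost all such $t$, these values are distributed as $(X_{h_i})_i$ under $(\sh_g)_\#\mu_{t+g}=\mu_t$.

The expected coefficient signal thus equals $\bar A$ outside a set of measure $O(\varepsilon)$. Apply Lemma~\ref{lem:conv} and let $\varepsilon\to0$.
\end{proof}

We now prove the theorem.

\emph{(Relaxation $\Rightarrow$ Contraction)}
Take two solutions $x,x'$ in $\Omega$ with the same forcing, and extend them constantly to the left. Let $\mu_t$ be the distribution of the pattern of $x'+s(x-x')$ at time $t$, with $s$ uniform on $[0,1]$. By convexity of $\Omega$, this is a $W$-relaxed path. By the fundamental theorem of calculus, $z=x-x'$ solves its relaxed variational system. Hence $\lambda_W\le\lambda^*$ for every $W$.

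\emph{(Contraction $\Rightarrow$ Relaxation)}
Let $\gamma_W(T)$ be the supremum of $\|z_T\|_C$ over all $W$-relaxed paths and all solutions with $\|z_0\|_C\le1$. The restriction of a relaxed path to a subinterval is, after translation, a relaxed path. Thus $\gamma_W$ is submultiplicative. Since also $\gamma_W(t)\le e^{Lt}$, we have
\begin{equation}\label{eq:sub}
\lambda_W\ge-T^{-1}\log\gamma_W(T)\qquad\text{for all }T>0 .
\end{equation}

Suppose that \eqref{eq:ies} holds with $(k,\lambda)$, and fix $T\ge r$. Let $W^j$ be windows increasing to $G_+$. Choose $W^j$-relaxed paths $\mu^j$ and solutions $z^j$ with $\|z_0^j\|_C\le1$ that attain $\gamma_{W^j}(T+r)$ up to $1/j$. Regard $\mu^j_t$ as a measure on $\Omega^{G_+}$ by assigning a fixed point to the missing coordinates.

The histories $z_r^j$ are bounded by $e^{Lr}$ and uniformly Lipschitz. Along a subsequence, they converge uniformly and $\mu^j\to\mu$. Testing \eqref{eq:cons} with continuous functions of finitely many coordinates shows that $\mu$, restricted to $[r,T+r]$ and translated, satisfies the hypothesis of Lemma~\ref{lem:glue}. Lemma~\ref{lem:var} then gives
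\[
\liminf_{j\to\infty}\gamma_{W^j}(T+r)\le ke^{(L+|\lambda|)r}e^{-\lambda T}.
\]
Use \eqref{eq:sub} and let $T\to\infty$ to obtain $\sup_W\lambda_W\ge\lambda$.

\emph{(Commensurate delays)}
Let $G=b\Z$ and $W=\{0,b,\dots,r\}$, and take a $W$-relaxed path. We construct a random path in steps of length $b$. For $t\in[0,b)$, draw $(x(t-g))_{g\in W}$ from $\mu_t$.

Inductively, for almost all $t\ge b$, the values $(x(t-b),\dots,x(t-r))$ have distribution $(\pr_b)_\#\mu_{t-b}=(\sh_b)_\#\mu_t$. Draw $x(t)$ from the conditional distribution of $X_0$ under $\mu_t$ given these values. Disintegrating $dt\,\mu_t(dX)$ makes this construction jointly measurable. The pattern at time $t$ then has distribution $\mu_t$ for almost all $t$. Lemmas~\ref{lem:conv} and~\ref{lem:var} give $\lambda_W\ge\lambda^*$. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:cert} and Proposition~\ref{prop:bounded}}\label{app:cert}
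The following lemma shows that bounded moments of all orders enforce an exact delay.

\begin{lemma}\label{lem:delay}
Let $0<g<T$, and let $\alpha^N\to\alpha$ and $\beta^N\to\beta$ weak-$*$ in $L^\infty[0,T]$ along a sequence $N\to\infty$. Suppose that absolutely continuous functions $q^N:[0,T]\to\R^{N+1}$ satisfy
\[
|q^N|\le C,\qquad g\dot q^N=\be(0)\alpha^N-\be(1)\beta^N+Dq^N,
\]
where $C$ is independent of $N$. Then $\beta(t)=\alpha(t-g)$ for almost all $t\in[g,T]$.
\end{lemma}
\begin{proof}
The function $Q^N(t,s):=\be(s)^\top q^N(t)$ has norm at most $C$ in $L^2(ds)$. For each polynomial $p$ of degree at most $N$, the differential equation gives
\[
g\frac{d}{dt}\int_0^1p\,Q^N ds=p(0)\alpha^N-p(1)\beta^N+\int_0^1p'\,Q^N ds .
\]
Let $\varphi$ be a polynomial of degree at most $N$, and take $p(s)=\varphi(t-sg)$. The last integral cancels the term arising from the dependence of $p$ on $t$. Hence
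\[
g\frac{d}{dt}\int_0^1\varphi(t-sg)Q^N(t,s)\,ds=\varphi(t)\alpha^N(t)-\varphi(t-g)\beta^N(t).
\]
Integrating and letting $N\to\infty$ yields
\[
\Bigl|\int_0^T\bigl(\varphi(t)\alpha(t)-\varphi(t-g)\beta(t)\bigr)dt\Bigr|
\le gC\Bigl(\max_{[-g,0]}|\varphi|+\max_{[T-g,T]}|\varphi|\Bigr).
\]
By the Weierstrass theorem, this holds for every continuous $\varphi$. The right-hand side vanishes when $\varphi$ is supported in $[0,T-g]$, which proves the claim.
\end{proof}

We also use the superposition principle~\cite[Theorem~8.2.1]{AGS} in the following form. Let $v$ be a bounded Borel vector field on a Euclidean space. Let $\bar\nu$ be a compactly supported probability measure with $\int\nabla\varphi\cdot v\,d\bar\nu=0$ for all smooth $\varphi$. Then, for every $T>0$, there is a random absolutely continuous curve on $[0,T]$ that solves $\dot\xi=v(\xi)$ almost everywhere and has distribution $\bar\nu$ at each time.

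We now prove Theorem~\ref{thm:cert}. Item (ii) follows from item (i) and Theorem~\ref{thm:relax}.

\emph{(Certificate $\Rightarrow$ Decay)}
By compactness, the left-hand side of \eqref{eq:cert} is at most $-\lambda-\varepsilon$ for some $\varepsilon>0$. Take a $W$-relaxed path $\mu$, a solution $z$ of its relaxed variational system, a time $t_0\ge\bar r$, and $S_0>\|z_{t_0}\|_\kappa$. For $t\ge t_0$, set
\[
S(t):=\max\Bigl\{S_0e^{-\kappa(t-t_0)},\ \max_{t_0\le s\le t}e^{-\kappa(t-s)}|z(s)|\Bigr\}.
\]
This function is positive and locally Lipschitz, and $S(t)\ge\|z_t\|_\kappa$. The quotient $\ell:=\dot S/S$ is at least $-\kappa$, with equality where $|z|<S$. Almost everywhere on the set where $|z|=S$, we have $\dot S\le|\dot z|\le Le^{\kappa r}S$.

Put $y=z/S$, $u_i(t)=z(t-h_i)/S(t)$, and $\zeta(t)=\zeta(z_t/S(t))$. Let $q_{g,\psi}(t)$ be the moment vector of the signal $\alpha(t)=\int\psi\circ\pr_g\,d\mu_t$. By \eqref{eq:mom} and \eqref{eq:cons}, for almost all $t$ the point $(\xi(t),X,u(t),\ell(t))$ lies in $\cK$ for every $X\in\Omega^W$, and
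\[
\dot\xi=\int F(\xi,X,u,\ell)\,\mu_t(dX).
\]
Integrating \eqref{eq:cert} with respect to $\mu_t$ gives
\begin{equation}\label{eq:decay}
\frac{d}{dt}\bigl(\log S+P(\xi)\bigr)\le-\lambda-\varepsilon .
\end{equation}
The polynomial $P$ is bounded on the product of balls in \eqref{eq:K}. Taking $t_0=\bar r$ and using $\|z_t\|_C\le e^{Lt}\|z_0\|_C$ on $[0,\bar r]$, we obtain $\lambda_W\ge\lambda+\varepsilon$.

The boundedness of $P$ also gives the two-sided estimate in (iii). For an ordinary path, translate time so that $t_0=\bar r$ and let $\mu_t$ be the Dirac measure at its pattern. Then $V_D(x_t,z_t)\le S(t)e^{P(\xi(t))}$. Integrating \eqref{eq:decay} and taking the infimum over $S_0$ proves the decay in (iii).

\emph{(Decay $\Rightarrow$ Certificate)}
Suppose that $\lambda_W>\lambda$ but that no order admits a certificate. Choose $\lambda<\lambda'<\min\{\lambda_W,\kappa\}$, and fix $T>\bar r$.

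\emph{Step 1: a slowly decaying curve for each order.}
The functions $\ell+\lambda+\nabla P\cdot F$ form an affine subspace of $C(\cK)$. This subspace misses the open convex cone of negative functions. The Hahn--Banach and Riesz theorems give a probability measure $\nu$ on $\cK$ such that
\[
\int\ell\,d\nu\ge-\lambda,\qquad\int\nabla P\cdot F\,d\nu=0\quad\text{for every polynomial }P .
\]
The second identity extends to smooth $P$ by approximation in $C^1$.

Let $\bar\nu$ be the $\xi$-marginal of $\nu$, and let $\nu_\xi$ be the conditional distribution of $(X,u,\ell)$. Apply the superposition principle to $v(\xi)=\int F\,d\nu_\xi$. By Fubini's theorem, almost every resulting curve has $\nu_{\xi(t)}$ concentrated on the fiber of $\cK$ over $\xi(t)$ for almost all $t$. By continuity, such a curve obeys the bounds on $\xi$ in \eqref{eq:K} at all times. The expected value of $\int_0^T\!\int\ell\,d\nu_{\xi(t)}\,dt$ is at least $-\lambda T$.

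We can therefore select a curve $\xi^N=(q^N,y^N,\zeta^N)$ with these properties and, writing $\nu_t^N:=\nu_{\xi^N(t)}$, with
\begin{equation}\label{eq:slow}
\dot\xi^N=\int F(\xi^N,\cdot)\,d\nu_t^N,\qquad
\ell^N(t):=\int\ell\,d\nu^N_t,\qquad
\int_0^T\ell^N dt\ge-\lambda T .
\end{equation}

\emph{Step 2: passage to the limit.}
Put $S^N(t):=\exp\int_0^t\ell^N$ and $z^N:=S^Ny^N$. The variables $(X,u,\ell)$ lie in a compact set independent of $N$. The functions $y^N$ and $S^N$ are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\nu^N\to(\nu_t)$, and $y^N,S^N,z^N$ converge uniformly to $y,S,z$.

From \eqref{eq:Fy}, \eqref{eq:K}, and \eqref{eq:slow}, we obtain $|z|\le S$ and
\begin{equation}\label{eq:limit}
\dot z=\int\Bigl(A_0(X)z+S\sum_{i=1}^mA_i(X)u_i\Bigr)d\nu_t,\qquad
\Bigl(\frac{\dot S}{S}+\kappa\Bigr)(1-|y|^2)=0,\qquad S(T)\ge e^{-\lambda T}.
\end{equation}
Also, $S(0)=1$ and $\dot S/S\le Le^{\kappa r}$.

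\emph{Step 3: identification of the delays.}
Let $\mu_t$ be the $X$-marginal of $\nu_t$. For each $g$ and each monomial $\psi$, apply Lemma~\ref{lem:delay} to $q^N_{g,\psi}$ using \eqref{eq:Fq}. Since monomials determine measures on a compact set, $\mu$ satisfies \eqref{eq:cons}.

Next, apply the lemma to $(S^N)^{\deg\chi}\zeta^N_{i,\chi}$. These functions are bounded independently of $N$, and the factor $(S^N)^{\deg\chi}$ removes the last term of \eqref{eq:Fz}. We obtain
\[
\int\chi\bigl(S(t)u_i\bigr)\,d\nu_t=\chi\bigl(z(t-h_i)\bigr)\qquad\text{for almost all }t\in[h_i,T].
\]
This holds for all monomials of degree one and two. Thus $S(t)u_i$ has mean $z(t-h_i)$ and variance zero under $\nu_t$. By \eqref{eq:limit}, $z$ solves the relaxed variational system of $\mu$ on $[r,T]$.

\emph{Step 4: contradiction.}
On $[0,r]$, we have $|z|\le S\le\exp(rLe^{\kappa r})$. Since $\lambda'<\lambda_W$, there is $C\ge1$, independent of $T$, such that $|z(t)|\le Ce^{-\lambda't}$ on $[0,T]$.

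Let $t_*$ be the last time at which $|y|=1$, or zero if there is no such time. Then $S(t_*)\le Ce^{-\lambda't_*}$. By \eqref{eq:limit}, $\dot S=-\kappa S$ after $t_*$. Since $\kappa>\lambda'$,
\[
e^{-\lambda T}\le S(T)\le Ce^{-\lambda't_*}e^{-\kappa(T-t_*)}\le Ce^{-\lambda'T}.
\]
This is false for large $T$. \hfill$\square$

\medskip
\emph{Proof of Proposition~\ref{prop:bounded}.}
Given a modified certificate, the derivation of \eqref{eq:decay} applies along every solution of \eqref{eq:sysb}, with $X_0=x(t)$. All variational systems therefore decay at rate $\lambda+\varepsilon$ with a common constant. As in~\cite{WK}, integrate this estimate along the segment between two initial histories. The intermediate solutions stay in $\Omega$ by convexity and invariance. This gives $\lambda^*>\lambda$.

Conversely, let $\lambda<\lambda'<\min\{\lambda^*,\kappa\}$. Differentiating \eqref{eq:ies} gives $|z(t)|\le ke^{-\lambda't}\|z_0\|_C$ along all solutions whose initial histories lie in the interior of $\Omega$. By continuous dependence, the same bound holds for all initial histories in $\Omega$.

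Suppose that no modified certificate exists, and repeat Steps 1--3 with $w$ among the free variables. The $X_0$-components of the curves $\xi^N$ are uniformly Lipschitz. Along a subsequence they converge to a path $x$, and $X_0=x(t)$ almost surely under $\nu_t$. Condition \eqref{eq:cons} then forces $X_{h_i}=x(t-h_i)$ almost surely for almost all $t\ge r$.

On $[r,T]$, the pair $(x,z)$ thus solves \eqref{eq:sysb} and its variational system, both averaged over the $w$-marginal of $\nu_t$. Approximate this marginal by Dirac families, keeping the histories at time $r$ fixed. The corresponding ordinary solutions stay in $\Omega$. They converge uniformly to $(x,z)$ by the Arzel\`a--Ascoli theorem and uniqueness for the averaged equations. Hence $|z(t)|\le Ce^{-\lambda't}$ with $C$ independent of $T$, and Step 4 gives the contradiction. \hfill$\square$

\section{Proof of Theorem~\ref{thm:color}}\label{app:color}
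In this appendix, write $Y=(Y_0,\dots,Y_m)$ for the argument of $f$. Define
\[
p(s):=\prod_{c\in\Sigma}(s-c),\qquad Q(Y):=\prod_{c\in\cT}|Y-c|^2 .
\]
By Hermite interpolation, choose a rational polynomial $\sigma$ with $\sigma=0$ and $\sigma'=1$ on $\Sigma$. For a positive integer $K$, set
\[
f_\cT(Y):=-K\int_0^{Y_0}p(s)^2ds-\sigma(Y_0)Q(Y),\qquad
a:=-A_0=Kp^2+\sigma'Q+\sigma\,\partial_0Q ,
\]
where $p$, $\sigma$, and $\sigma'$ are evaluated at $Y_0$. For $i\ge1$, we have $A_i=-\sigma\,\partial_iQ$. All the $A_i$ vanish on $\cT$.

The polynomial $p$ divides both $\sigma$ and $\sigma'-1$. Moreover, $\sqrt Q$ is Lipschitz on $\Omega^{m+1}$, so $|\nabla Q|$ is bounded there by a multiple of $\sqrt Q$. Hence there is $C$, independent of $K$, such that
\begin{equation}\label{eq:dom}
a-2\sum_{i=1}^m|A_i|\ge Kp^2+Q-C|p|\sqrt Q\ge\tfrac12Q\qquad\text{on }\Omega^{m+1},
\end{equation}
provided that $K\ge C^2/2$. For each $K$, the inequality between the outer terms is decidable by Tarski's procedure. A suitable $K$ can therefore be computed. With this choice, $a\ge0$, and its zero set is exactly $\cT$.

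\emph{(Coloring $\Rightarrow$ No contraction)}
The colorings form a nonempty compact subset of $\Sigma^G$ that is invariant under shifts. By the Markov--Kakutani theorem, this set carries a shift-invariant probability measure. Its marginal on any window $W$ is a constant $W$-relaxed path with $\bar A_i=0$. Thus $\lambda_W\le0$ for all $W$, and Theorem~\ref{thm:relax} gives $\lambda^*\le0$.

\emph{(No coloring $\Rightarrow$ Contraction)}
The closed sets $\{X\in\Omega^G:a(X_{g+h_0},\dots,X_{g+h_m})=0\}$, $g\in G$, have empty intersection. By compactness, there are a finite set $E\subset G$ and $\delta>0$ such that
\[
\sum_{g\in E}a(X_{g+h_0},\dots,X_{g+h_m})\ge\delta\qquad\text{for all }X\in\Omega^G .
\]
After a translation, we may assume that $E\subset[0,R]$.

Take two solutions $x,x'$ in $\Omega$ with the same forcing. Their difference satisfies
\[
\dot z(t)=-\bar a(t)z(t)+\sum_{i=1}^m\bar A_i(t)z(t-h_i),
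\]
where the bars denote averages along the paths $x'+s(x-x')$, $s\in[0,1]$. By \eqref{eq:dom}, $\sum_{i\ge1}|\bar A_i|\le\bar a/2$. By the choice of $E$, $\sum_{g\in E}\bar a(t-g)\ge\delta$ for $t\ge R$. Consequently, $\int_{t_0}^{t_0+R+1}\bar a\ge\delta/|E|$ whenever $[t_0,t_0+R+1]\subset[0,T]$.

With $\vartheta:=\exp\bigl(-\int_{t_0}^t\bar a\bigr)$, variation of constants gives
\[
|z(t)|\le\vartheta|z(t_0)|+\tfrac12(1-\vartheta)\max_{[t_0-r,\,t]}|z| .
\]
It follows first that $\|z_t\|_C$ is nonincreasing, and then that
\[
\|z_{t_0+R+1+r}\|_C\le\tfrac12\bigl(1+e^{-\delta/|E|}\bigr)\|z_{t_0}\|_C .
\]
The factor is less than one and does not depend on the forcing or on the solutions. Hence $\lambda^*>0$. \hfill$\square$

\end{document}
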